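\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\F{\mathcal{F}}
\def\te{\tilde\epsilon}

\title{The price of choosing the number of bags adaptively\\ for random seed stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator computed from bagged predictions is seed stable if two independent runs agree to within $\epsilon$ with probability at least $1-\delta$. We ask how closely a method that is stable for every bounded learner can match an oracle that knows how many bags are enough. We assume independent model fits and fix $\delta\le1/10$. For Lipschitz estimators, stopping rules offer no worst-case gain: they can need order $\epsilon^{-2}$ bags when the oracle needs one. For arbitrary methods that give the right answer when the learner is deterministic, the best worst-case ratio of expected fits to the oracle number is of order $\epsilon^{-1}$ for Lipschitz estimators and $\epsilon^{-2/3}$ for smooth ones, provided there are at least $\epsilon^{-2}$ predictions. A trimmed mean of fixed-size ensembles attains both rates. We also give a treatment effect example in which two runs of adaptive cross-bagging differ by far more than the requested tolerance, with probability asymptotically at least one half.
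\end{abstract}

\section{Introduction}

Bagging offers a way to make debiased machine learning reproducible. One refits the nuisance models on many random seeds and subsamples, averages the predictions, and evaluates the estimator on the average. \citet{WS} prove that any Lipschitz estimator is then seed stable, at tolerance $\epsilon$, once the number of bags is of order $\epsilon^{-2}$ up to a logarithm. Far fewer bags are often enough. An analyst with a limited budget will therefore start with a small ensemble, check how much the answer moves between seeds, and enlarge the ensemble until the check passes. \citet{WS} describe this scheme and propose adaptive cross-bagging as an economical version of it. Their justification is a central limit theorem in the number of bags. It leaves open how much an adaptive method can save if its guarantee must hold at the tolerance actually requested.

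Earlier work gives grounds for optimism. For the mean of a bounded variable, sequential sampling can attain a given relative accuracy at a cost within a constant factor of the best possible \citep{DKLR}. Two-stage sampling gives guaranteed fixed-width intervals under a kurtosis bound \citep{HJLO}. The closest work is that of \citet{RR}, who use the same two-run criterion for averages of sample-split statistics. They give a sequential rule that is asymptotically valid, with non-asymptotic bounds under further conditions. For a nonlinear function of an ensemble, \citet{Lopes} estimates the seed variance consistently by the bootstrap. Lower bounds are known for replicable algorithms, which share their internal randomness between runs \citep{ILPS,HIKLY}, but these concern the cost of reaching a prescribed accuracy. We know of no earlier bound on the cost of adapting to the ensemble size at which an estimator becomes stable.

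Here we show that this cost is polynomial in $1/\epsilon$. The obstacle is that ensembles of two different sizes can each be stable around a different value. Two runs that select different sizes then disagree, although each passed its check correctly. For independent bounded fits and a fixed failure probability, we obtain the following results:
\begin{enumerate}
\item for some Lipschitz estimator, every stopping rule that is stable for all learners needs order $\epsilon^{-2}$ bags on a learner that is already stable at every ensemble size;
\item among all methods that are stable for all learners and correct for deterministic ones, the optimal worst-case overhead is of order $\epsilon^{-1}$ for Lipschitz estimators and $\epsilon^{-2/3}$ for smooth ones, given at least $\epsilon^{-2}$ predictions; and
\item a polynomial overhead is unavoidable for the plug-in benefit of an optimal treatment rule in large samples, and adaptive cross-bagging can fail for the average treatment effect.
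\end{enumerate}
The conclusions are similar in spirit to the limits on adaptive confidence intervals found by \citet{Low}, although we require no accuracy at all when the learner is random. Proofs are in the Appendix.

\section{Defining adaptive random seed stability}

The training data are fixed. A \emph{fit} is the vector $X$ of nuisance predictions obtained from one random seed and one random bag. With $n$ observations and $p$ nuisance functions it has $d=np$ entries, which we rescale to lie in $[-1,1]$. We identify a \emph{learner} with the law $P$ of $X$. Seeds are idealized as continuous, so that any law on $[-1,1]^d$ is allowed. Given independent fits $X_1,X_2,\dots$ and an estimator $\Psi:[-1,1]^d\to\mathbb R$, let
\[
\bar\eta_V=\frac1V\sum_{v=1}^V X_v,\qquad \Psi_V=\Psi(\bar\eta_V).
\]
This is the setting of Corollary~1 of \citet{WS}. We turn to out-of-bag averages in \S\ref{sec:dml}.

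Let $\F_1$ be the class of estimators that are $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Let $\F_2$ consist of the twice continuously differentiable members of $\F_1$ that satisfy
\[
|u^\top\nabla^2\Psi(\eta)\,u|\le\|u\|_d^2:=\frac1d\sum_{i=1}^du_i^2\qquad\text{for all }\eta,u.
\]
The augmented inverse probability weighted (AIPW) estimator is an average of $n$ smooth functions of three predictions each. It is therefore a constant multiple of a member of $\F_2$ when outcomes are bounded and predicted propensities stay away from $0$ and $1$.

Throughout, $\epsilon\in(0,1)$, and $\delta\in(0,1/10]$ is fixed. The letters $c$ and $K$ denote positive constants that depend only on $\delta$ and may change from line to line.

\begin{definition}
A random variable $Z$ is \emph{stable} if $\pr(|Z-Z'|\ge\epsilon)\le\delta$ for an independent copy $Z'$. The \emph{oracle number of bags} is
\[
V^*(P)=\min\{W\ge1:\ \Psi_V\text{ is stable under $P$ for every }V\ge W\}.
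\]
\end{definition}

Requiring stability at every larger size prevents the oracle from exploiting an isolated lucky value of $V$. For $\Psi\in\F_1$, replacing one fit changes $\Psi_V$ by at most $2/V$. The Efron--Stein and Chebyshev inequalities then give
\begin{equation}\label{eq:worst}
\var(\Psi_V)\le 1/V,\qquad V^*(P)\le\lceil 2/(\delta\epsilon^2)\rceil .
\end{equation}

A \emph{procedure} knows $\Psi$, $\epsilon$ and $\delta$, but not $P$. It observes $X_1,X_2,\dots$ in turn, may use additional randomness, stops after an almost surely finite number $N\ge1$ of fits, and returns a number $\hat\psi$. No randomness is shared between runs. A \emph{stopping rule} is a procedure that returns $\hat\psi=\Psi_N$.

\begin{definition}
A procedure is \emph{valid} if (i) $\hat\psi$ is stable under every $P$, and (ii) $\pr\{|\hat\psi-\Psi(\eta)|\le\epsilon\}\ge1/2$ whenever $P$ is a point mass at $\eta$. Its \emph{cost profile} and \emph{overhead} are
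\[
\bar N(W)=\sup\{E_P(N):V^*(P)\le W\},\qquad R=\sup_P\frac{E_P(N)}{V^*(P)} .
\]
\end{definition}

Condition (ii) rules out returning a constant, and every stopping rule satisfies it. A valid procedure may otherwise do anything: rerun the ensemble on many seeds, bootstrap, correct for bias, round, or take medians.

If $\hat\psi$ is stable under $P$, conditioning on the second run shows that there is a number $b(P)$ with $\pr_P\{|\hat\psi-b(P)|<\epsilon\}\ge1-\delta$. We fix one such \emph{centre} for each $P$. Let $H(P,Q)=\{\int(dP^{1/2}-dQ^{1/2})^2\}^{1/2}\le2^{1/2}$ be the Hellinger distance. The \emph{segment} from $P$ to $Q$ is the set of mixtures of $P$ and $Q$.

\begin{lemma}\label{lem:path}
For any estimator $\Psi$, the centres of a valid procedure have the following properties.
\begin{enumerate}
\item[(a)] If $\pr_P(N\le M)\ge3/4$ and $M^{1/2}H(P,Q)\le1/4$, then $|b(P)-b(Q)|\le2\epsilon$.
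\item[(b)] If $E(N)\le M$ throughout the segment from $P$ to $Q$, then
\[
|b(P)-b(Q)|\le2\epsilon\{1+13M^{1/2}H(P,Q)\}.
\]
\item[(c)] If $P$ is a point mass at $\eta$, then $|b(P)-\Psi(\eta)|\le2\epsilon$.
\end{enumerate}
\end{lemma}

Thus the answer of a cheap procedure can change only slowly as the learner varies. Following an algorithm along a path of distributions is a standard device, used for replicability by \citet{ILPS}. Our task is to find paths along which the oracle number is small and yet the answer has to travel far.

\section{Adaptive bagging and random seed stability}

\subsection{Stopping rules cannot adapt}

\begin{theorem}\label{th:stop}
Let $d\ge\lceil\log_2(4/\delta)\rceil$. There are an estimator $\Psi\in\F_1$ and a learner $P_0$, neither depending on $\epsilon$, such that $V^*(P_0)=1$ and every valid stopping rule has
\[
E_{P_0}(N)\ge c\,\epsilon^{-2}.
\]
\end{theorem}

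By \eqref{eq:worst}, a fixed number of bags already has overhead of order $\epsilon^{-2}$. Under a Lipschitz assumption alone, no diagnostic for deciding when to stop can improve on this order.

\subsection{Every valid procedure has polynomial overhead}

Theorem~\ref{th:stop} relies on the procedure reporting $\Psi_N$. Our main result removes that restriction.

\begin{theorem}\label{th:lower}
Let $\alpha\in\{1,2\}$ and $d\ge\epsilon^{-2}$.
\begin{enumerate}
\item[(i)] There is an infinitely differentiable $\Psi\in\F_\alpha$ for which every valid procedure has
\[
R\ge c\,\epsilon^{-2/(\alpha+1)}.
\]
\item[(ii)] For each integer $W$ with $2\le W\le c\,\epsilon^{-2/\alpha}$, there is an infinitely differentiable $\Psi\in\F_\alpha$ for which every valid procedure has
\[
\bar N(1)\ge cW\qquad\text{or}\qquad \bar N(W)\ge \frac{c\,W^{1-\alpha}}{\epsilon^2(\log W)^2}.
\]
\end{enumerate}
\end{theorem}

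For $\alpha=1$, part (ii) describes a sharp choice. A procedure can spend order $W$ fits on some learner that needs only one. If it declines to do so, it must spend nearly the worst-case number $\epsilon^{-2}$ on some learner that needs at most $W$. In particular, doubling the ensemble until it looks stable cannot be made valid at a logarithmic extra cost.

The estimator in the proof has one linear feature of interest. It reads the ensemble size off the residual noise in the other predictions, and a small ensemble reports the feature only to a resolution of about $V^{-1/2}$. This hides the seed variation of the feature until the ensemble is large enough to average it out. The feature can then be moved through a sequence of learners that are stable at every size, interrupted by short stretches that need more bags. A cheap procedure falls behind on the former and cannot catch up on the latter.

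\subsection{Fixed-size ensembles attain the lower bound}

The remedy is to fix the ensemble size in advance and adapt only the number of ensembles. Call an independent copy of $\Psi_W$, which costs $W$ fits, a \emph{block}. Let $k_0=\lceil200\log(12/\delta)\rceil$.
\begin{enumerate}
\item Fix a block size $W$ and set $k=k_0$.
\item Draw $k$ new blocks. Let $D_k$ be the difference between their empirical $4/5$ and $1/5$ quantiles. If $k<k_0D_k^2/\epsilon^2$, double $k$ and repeat this step.
\item Draw $k$ new blocks, with empirical quantile function $\hat q$, and return $\hat\psi=3\int_{1/3}^{2/3}\hat q(u)\,du$.
\end{enumerate}
The ingredients are familiar: aggregation of final estimates \citep{DML,RR}, a pilot sample \citep{Stein,HJLO}, and the trimmed mean, whose finite-sample behaviour is studied by \citet{OOR}.

\begin{theorem}\label{th:upper}
Let $\alpha\in\{1,2\}$ and $\Psi\in\F_\alpha$. For every $d$ and $W$ this procedure is valid, and
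\[
E_P(N)\le
\begin{cases}
KW, & V^*(P)\le W,\\[2pt]
K\{V^*(P)+W^{1-\alpha}\epsilon^{-2}\}, & V^*(P)>W.
\end{cases}
\]
\end{theorem}

These two bounds match the two alternatives in Theorem~\ref{th:lower}(ii), apart from the logarithm. They also give $R\le K(W+W^{-\alpha}\epsilon^{-2})$. Taking $W=\lceil\epsilon^{-2/(\alpha+1)}\rceil$ and comparing with Theorem~\ref{th:lower}(i) determines the optimal overhead.

\begin{corollary}\label{cor:sharp}
Let $\alpha\in\{1,2\}$ and $d\ge\epsilon^{-2}$. With the infimum taken over valid procedures,
\[
c\,\epsilon^{-2/(\alpha+1)}\le\sup_{\Psi\in\F_\alpha}\inf R\le K\epsilon^{-2/(\alpha+1)} .
\]
\end{corollary}

The procedure concentrates around a trimmed mean of the law of $\Psi_W$, which need not be close to the infinite-bag value. In applications $W$ must therefore also be large enough to control Monte Carlo bias.

\section{Implications for debiased machine learning}\label{sec:dml}

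The estimators in Theorem~\ref{th:lower} are built for the purpose, but a polynomial overhead also arises for a standard one. Let $\eta_i$ be the predicted treatment effect for unit $i$. The plug-in benefit of the optimal treatment rule, relative to treating nobody, is
\begin{equation}\label{eq:value}
\Psi(\eta)=\frac1d\sum_{i=1}^d\max(\eta_i,0).
\end{equation}

\begin{proposition}\label{prop:value}
Let $\epsilon\le c$ and let $d\ge K\epsilon^{-2}$ be even. Every valid procedure for \eqref{eq:value} has
\[
R\ge c\,\{\epsilon^2\log(1/\epsilon)\}^{-1/3}.
\]
\end{proposition}

We next consider the adaptive cross-bagging algorithm of \citet{WS}, with bags of size $n/2$, applied to the AIPW estimator
\[
\Psi=\frac1n\sum_{i=1}^n\left\{\left(\frac{a_i}{\pi_i}-\frac{1-a_i}{1-\pi_i}\right)(y_i-\mu_i^{a_i})+\mu_i^1-\mu_i^0\right\}.
\]
The algorithm draws bags until every observation has been out of bag $V_0$ times. Let $V^\dagger$ be the number of bags drawn, and let $M_{iv}$ indicate that observation $i$ is out of bag $v$. Each prediction $\bar\eta_{l,i}$ is the average of the fitted values $X_{v,l,i}$ over the bags with $M_{iv}=1$. Using all $V^\dagger$ bags, the algorithm computes
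\[
\hat\tau^2=\frac4{V^\dagger}\sum_{v=1}^{V^\dagger}U_v^2,\qquad
U_v=\sum_{l,i}\frac{\partial\Psi(\bar\eta)}{\partial\bar\eta_{l,i}}M_{iv}(X_{v,l,i}-\bar\eta_{l,i}).
\]
It returns $\Psi(\bar\eta)$ if $t_{V^\dagger-1,1-\delta/2}(2\hat\tau^2/V^\dagger)^{1/2}\le\epsilon$, where the first factor is a Student quantile. Otherwise it adds bags and checks again.

Take a balanced trial with distinct covariates, in which each value of $(a_i,y_i)\in\{0,1\}^2$ occurs $n/4$ times. Let the seed determine independent uniform signs $\xi_1,\dots,\xi_n$, and let a fit predict
\[
\pi_i=\mu_i^1=\tfrac12+\tfrac14\xi_i,\qquad\mu_i^0=\tfrac12 .
\]
The predicted propensities lie in $[1/4,3/4]$, and all infinite-bag predictions equal $1/2$. If an observation is never out of bag, we set its predictions to $1/2$.

\begin{proposition}\label{prop:aipw}
In this example, fix $V_0\ge2$ and $\kappa>0$, let $\epsilon=\kappa n^{-1/2}$, and let $n\to\infty$.
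\begin{enumerate}
\item[(i)] With a fixed number $V$ of bags, the cross-bagged estimate has variance at most $K/(nV)$. It is therefore stable for every $V\ge K\kappa^{-2}$.
\item[(ii)] Two independent runs of adaptive cross-bagging differ by at least $c(\log n)^{-2}$ with probability at least $1/2-o(1)$.
\end{enumerate}
\end{proposition}

The algorithm certifies agreement on the scale $n^{-1/2}$ of a standard error, while the two runs differ by an unbounded multiple of that scale. This is consistent with Theorem~2 of \citet{WS}, in which $n$ is fixed and the number of bags diverges. It shows that the algorithm does not guarantee stability at a given tolerance.

Corollary~\ref{cor:sharp} concerns the worst case over $\F_2$. For the AIPW estimator itself, computed from ordinary bagged averages, Theorem~\ref{th:upper} gives overhead $O(\epsilon^{-2/3})$, and we do not prove a matching lower bound. We also leave open the optimal overhead when $d$ is much smaller than $\epsilon^{-2}$, and its dependence on $\delta$.

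\appendix
\section{Proofs}

We use two elementary facts repeatedly. First, a variable that is at distance less than $\epsilon/2$ from a constant with probability at least $1-\delta/2$ is stable. Second, for $\phi,\phi'\in[0,\pi/2]$, a chord is shorter than its arc, so
\begin{equation}\label{eq:bern}
H\{{\rm Bernoulli}(\sin^2\phi),{\rm Bernoulli}(\sin^2\phi')\}\le|\phi-\phi'|.
\end{equation}

\subsection*{Lemma \ref{lem:path}}

\begin{proof}
(a) The event $\{N\le M,\ |\hat\psi-b(P)|<\epsilon\}$ has $P$-probability at least $3/4-\delta$. It is determined by the first $\lfloor M\rfloor$ fits and the additional randomness. Total variation distance is at most Hellinger distance, and $H^2$ is subadditive over products. The $Q$-probability of the event is therefore at least $3/4-\delta-M^{1/2}H(P,Q)\ge1/2-\delta>\delta$. So the event intersects $\{|\hat\psi-b(Q)|<\epsilon\}$.

(b) Let $p$ and $q$ be densities of $P$ and $Q$. For $\phi\in[0,\pi/2]$ let $P_\phi$ have density $p_\phi=p\cos^2\phi+q\sin^2\phi$. By Cauchy--Schwarz, $(p^{1/2}+q^{1/2})\sin\phi\cos\phi\le p_\phi^{1/2}$. Wherever $p_\phi>0$,
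\[
|\partial_\phi\, p_\phi^{1/2}|=\frac{|q-p|\sin\phi\cos\phi}{p_\phi^{1/2}}\le|q^{1/2}-p^{1/2}|.
\]
Hence $H(P_\phi,P_{\phi'})\le|\phi-\phi'|H(P,Q)$. We may assume $P\ne Q$. Divide $[0,\pi/2]$ into $\lceil4\pi M^{1/2}H(P,Q)\rceil$ equal steps. Markov's inequality gives $\pr(N\le4M)\ge3/4$ along the segment, so (a) applies to each step with $4M$ in place of $M$. There are at most $1+13M^{1/2}H(P,Q)$ steps.

(c) The events $\{|\hat\psi-\Psi(\eta)|\le\epsilon\}$ and $\{|\hat\psi-b(P)|<\epsilon\}$ have probabilities summing to more than one.
\end{proof}

\subsection*{Theorem \ref{th:stop}}

\begin{proof}
Let $k=\lceil\log_2(4/\delta)\rceil$ and
\[
\Psi(\eta)={\rm median}\Big(\min_{j\le k}\eta_j,\ 0,\ \max_{j\le k}\eta_j\Big).
\]
This function is odd and belongs to $\F_1$. It vanishes unless $\eta_1,\dots,\eta_k$ are all positive or all negative. For $\phi\in[0,\pi/2]$, let $P_\phi$ make the first $k$ coordinates independent signs with mean $\sin\phi$, and the other coordinates zero. Under $P_0$ we have $\pr(\Psi_V\ne0)\le2^{1-k}\le\delta/2$ for every $V$, so $V^*(P_0)=1$. Since $(1+\sin\phi)/2=\sin^2(\pi/4+\phi/2)$, \eqref{eq:bern} gives $H(P_\phi,P_{\phi'})\le k^{1/2}|\phi-\phi'|$.

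Consider a valid stopping rule with $M=E_{P_0}(N)<\infty$, and write $b(\phi)=b(P_\phi)$. Applying the rule to the negated fits if necessary, we may assume $b(0)\le0$. Put $\gamma=1/(102k)$. We claim that, for $0<\phi\le\phi'\le\pi/2$,
\begin{equation}\label{eq:step}
\max\{b(\phi),\epsilon\}\le\phi/4\ \text{ and }\ \phi'\le(1+\gamma)\phi
\quad\Longrightarrow\quad b(\phi')\le b(\phi)+2\epsilon .
\end{equation}
Let $m=640k/\phi^2$. Running means form a reverse martingale, so Doob's inequality and a union bound give
\[
\pr_{P_\phi}\Big(\sup_{V\ge m}\max_{j\le k}|\bar\eta_{V,j}-\sin\phi|\ge\phi/8\Big)\le\frac{64k}{m\phi^2}=\frac1{10}.
\]
As $\sin\phi-\phi/8>\phi/2$, with probability at least $9/10$ we have $\Psi_V>\phi/2$ for all $V\ge m$. With probability at least $9/10$ we also have $\Psi_N<b(\phi)+\epsilon\le\phi/2$. Thus $\pr_{P_\phi}(N\le m)\ge4/5$. Moreover $m^{1/2}H(P_\phi,P_{\phi'})\le640^{1/2}k\gamma\le1/4$, and Lemma~\ref{lem:path}(a) proves \eqref{eq:step}.

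Let $\phi_0=(64kM)^{-1/2}$. Markov's inequality and Lemma~\ref{lem:path}(a) give $b(\phi_0)\le2\epsilon$. Suppose that $8\epsilon\le\gamma\phi_0$, and put $\phi_i=(1+\gamma)^i\phi_0$. Then $2\epsilon\le\gamma\phi_i/4$ for all $i$. By induction, \eqref{eq:step} gives $b(\phi_i)\le\phi_i/4$ for as long as $\phi_i\le\pi/2$. One further application gives $b(\pi/2)\le\pi/8+2\epsilon$.

However, $P_{\pi/2}$ is a point mass at which $\Psi=1$, so $b(\pi/2)\ge1-2\epsilon$. Since $\epsilon\le\gamma\phi_0/8\le1/64$, this is a contradiction. Hence $\gamma\phi_0<8\epsilon$, that is, $M>\gamma^2/(4096k\epsilon^2)$.
\end{proof}

\subsection*{Theorem \ref{th:lower}}

\begin{proof}
Let $K_0\ge4$ be a large constant depending only on $\delta$. Let $J\ge0$ be an integer, to be chosen in Step 5, and put
\[
a_j=2^{-j}\quad(0\le j\le J),\qquad \te=K_02^{(\alpha-1)J}\epsilon .
\]
In Steps 1--4 we assume $\te\,2^J\le1$. Then $d\ge K_0^2\te^{-2}\ge2^{J+4}$.

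\medskip\noindent\emph{Step 1: the estimator.}
Choose disjoint sets of coordinates $I,I',I_0,\dots,I_J$ with $|I|=|I'|=\lceil d/4\rceil$ and $|I_j|=\lceil2^{j-J}d/16\rceil$. Their total size is less than $d$. Let $x$ be the mean of $\eta$ over $I$, let $y_j$ be its mean over $I_j$, and let $r$ be its root mean square over $I'$.

Fix infinitely differentiable functions $\chi$, $g$ and $h$ on $\mathbb R$ such that:
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$;
\item $g(u+1)=g(u)+1$ for all $u$, and $g=0$ on $[-1/4,1/4]$;
\item $h$ has compact support, and $h(u)=u$ on $[-2,2]$.
\end{itemize}
The function $\omega(u)=\chi(u)-\chi(2u)$ is supported in $[1/2,2]$. For $0\le r\le1$, telescoping gives
\begin{equation}\label{eq:unity}
\sum_{j=0}^J\omega(r/a_j)=1-\chi(2r/a_J).
\end{equation}
Define
\[
\Phi(\eta)=x+\sum_{j=0}^Ja_j\,\omega(r/a_j)\,h\{g(y_j/a_j)-x/a_j\},\qquad
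\Psi=\frac{\Phi}{K_02^{(\alpha-1)J}} .
\]
We have $\Phi=x$ when $r\le a_J/2$, so $\Phi$ is infinitely differentiable.

The $j$th summand is $a_jG(r/a_j,x/a_j,y_j/a_j)$ for a fixed function $G$ with bounded first and second derivatives. At any point, at most three indices $j$ have $r/a_j\in[1/2,2]$. Since $x$, $y_j$ and $r$ are $1$-Lipschitz in $\|\cdot\|_\infty$, the Lipschitz constant of $\Phi$ is bounded by an absolute constant.

In a direction $u$ with $\|u\|_d=1$, the first derivatives of $x$ and $r$ are at most $2$ in absolute value, and that of $y_j$ is at most $4\cdot2^{(J-j)/2}$. The second derivative of $r$ is at most $4/r$, which is at most $8/a_j$ on the support of the $j$th summand. The second derivative of that summand is thus bounded by an absolute constant times $a_j^{-1}2^{J-j}=2^J$. Hence $\Psi\in\F_\alpha$ when $K_0$ is large enough.

Rescaling the output turns a valid procedure for $\Psi$ at tolerance $\epsilon$ into one for $\Phi$ at tolerance $\te$, with the same costs and oracle numbers. In Steps 2--4 we work with $\Phi$ and $\te$.

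\medskip\noindent\emph{Step 2: the learners.}
Let $\beta=(\delta/2400)^{1/2}$ and $\sigma=\beta\te\,2^J\le\beta$. Take $\theta\in[0,\beta/2]$ and $m\in[0,\beta/2]^{J+1}$ with $|m_j-\theta|\le a_j$ for all $j$. Under the learner $P_{\theta,m}$, the following variables are independent:
\begin{itemize}
\item one variable shared by all coordinates in $I$, with mean $\theta$ and values in $\{\sigma\lfloor\theta/\sigma\rfloor,\sigma\lfloor\theta/\sigma\rfloor+\sigma\}$;
\item for each $j$, one variable shared by all coordinates in $I_j$, with mean $m_j$ and values in $\{-\beta,\beta\}$;
\item a uniform sign for each coordinate in $I'$.
\end{itemize}
All other coordinates are zero. We say that level $j$ is \emph{at rest} if $m_j/a_j$ is an integer. Let $Q_\theta$ be the point mass at the vector that equals $\theta$ on $I$ and zero elsewhere. At that vector $\Phi=\theta$.

\medskip\noindent\emph{Step 3: their oracle numbers.}
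Let $B=\lceil16/\delta\rceil$. We prove three bounds:
\begin{enumerate}
\item[(A)] $V^*(P_{\theta,m})=1$ if all levels are at rest;
\item[(B)] $V^*(P_{\theta,m})\le B4^j$ if all levels other than $j$ are at rest;
\item[(C)] $V^*\le B4^J$ throughout the segment from $Q_\theta$ to $P_{\theta,m}$.
\end{enumerate}
Fix $V$, and evaluate $x$, $y_j$, $r$ and $\Phi$ at $\bar\eta_V$. Let $A_V=\{j:1/4\le a_jV^{1/2}\le3\}$. Since $j\notin A_V$ when $V>9\cdot4^j$, both (A) and (B) follow if $\Phi$ is stable whenever all levels in $A_V$ are at rest. Assume that they are.

The variable $Vr^2$ is an average of at least $d/4$ independent terms with mean $1$ and variance at most $2$. Also $|V^{1/2}r-1|\le|Vr^2-1|$. Put $\gamma=\min\{1/2,\,1/(12\|\omega'\|_\infty)\}$. By Chebyshev's inequality,
\begin{equation}\label{eq:good1}
|V^{1/2}r-1|\le\gamma\te
\end{equation}
fails with probability at most $8/(d\gamma^2\te^2)\le8/(\gamma K_0)^2$. This is at most $\delta/6$ for large $K_0$. On \eqref{eq:good1} we have $1/2\le V^{1/2}r\le3/2$, so $\omega(r/a_j)=0$ for all $j\notin A_V$.

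Next, $\sum_{j\in A_V}(Va_j^2)^{-1}\le22$, and $x$ and $y_j$ have variance at most $\beta^2/V$. Therefore
\begin{equation}\label{eq:good2}
|y_j-m_j|\le a_j/4\quad\text{and}\quad|x-\theta|\le a_j\qquad\text{for all }j\in A_V
\end{equation}
fails with probability at most $17\cdot22\,\beta^2\le\delta/6$. On \eqref{eq:good2}, each $j\in A_V$ has $g(y_j/a_j)=m_j/a_j$ and $|m_j-x|\le2a_j$. On both events, \eqref{eq:unity} gives
\[
\Phi=x+\sum_{j=0}^J\omega(r/a_j)(m_j-x)=\theta+f(r)+\chi(2r/a_J)(x-\theta),
\]
where $f(r)=\sum_{j=0}^J\omega(r/a_j)(m_j-\theta)$.

Since $|m_j-\theta|\le a_j$, we have $|f'|\le3\|\omega'\|_\infty$. So $|f(r)-f(V^{-1/2})|\le\te/4$ on \eqref{eq:good1}. If $V\le4^{J-1}$, then \eqref{eq:good1} forces $r\ge a_J$, and the term containing $\chi$ vanishes. If $V>4^{J-1}$, then $\var(x)\le\sigma^2/(4V)$ gives
\[
\pr(|x-\theta|\ge\te/4)\le\frac{4\sigma^2}{V\te^2}\le16\beta^2\le\delta/6 .
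\]
In both cases $|\Phi-\theta-f(V^{-1/2})|<\te/2$ with probability at least $1-\delta/2$. This proves (A) and (B).

Under any mixture in (C), $E(r^2)\le1/V$, $E(x)=\theta$ and $\var(x)\le\sigma^2/(4V)$. For $V\ge B4^J$ it follows that
\[
\pr(r>a_J/2)\le4/B\le\delta/4,\qquad\pr(|x-\theta|\ge\te/2)\le\beta^2/B\le\delta/4 .
\]
Since $\Phi=x$ when $r\le a_J/2$, this proves (C).

\medskip\noindent\emph{Step 4: a path of learners.}
Start with the segment from $Q_0$ to $P_{0,0}$. Then increase $\theta$ from $0$ to $\beta/2$, holding $m$ fixed except at the following pauses. Whenever $\theta$ reaches a positive multiple of $a_J$, pause and consider the levels $j$ for which $\theta$ is a multiple of $a_j$. Raise the corresponding $m_j$ from $\theta-a_j$ to $\theta$, one level at a time. Finish with the segment to $Q_{\beta/2}$.

The constraints of Step 2 hold along this path. All levels are at rest while $\theta$ moves, and all other levels are at rest while $m_j$ moves. By Lemma~\ref{lem:path}(c), the centre of a valid procedure changes by at least $\beta/2-4\te$ between the two ends. We bound the change from above with Lemma~\ref{lem:path}(b), using $\bar N\ge1$.

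Cut the moves of $\theta$ at the multiples of $\sigma$ and of $a_J$. Each piece is a segment, on which (A) applies. The path enters at most $2\beta/\sigma=2/(\te\,2^J)$ intervals between consecutive multiples of $\sigma$, so there are at most $2^J+2/(\te\,2^J)$ pieces. By \eqref{eq:bern}, the Hellinger lengths of the pieces within one such interval sum to at most $\pi/2$. These moves therefore change the centre by at most
\[
K\{\te\,2^J+2^{-J}\bar N(1)^{1/2}\}.
\]

Level $j$ is raised at most $2^j$ times. Each raise is a segment on which (B) applies. It changes a success probability in $[1/2,3/4]$ by $a_j/(2\beta)$, so its Hellinger length is at most $Ka_j$. The raises of level $j$ therefore change the centre by at most
\[
K\te\{2^j+\bar N(B4^j)^{1/2}\}.
\]

By (C), the first and last segments contribute at most $K\te\,\bar N(B4^J)^{1/2}$. Adding all contributions, we obtain a constant $K_1\ge1$, depending only on $\delta$, such that every valid procedure satisfies
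\begin{equation}\label{eq:master}
1\le K_1\Big\{2^{-J}\bar N(1)^{1/2}+\te\,2^J+\te\sum_{j=0}^J\bar N(B4^j)^{1/2}\Big\}.
\end{equation}

\medskip\noindent\emph{Step 5: the choice of $J$.}
For (i) we may assume $K_0\epsilon\le1$, since $R\ge1$ for every estimator and procedure. Take the largest $J$ with $K_02^{(\alpha+1)J}\epsilon\le1$. Then $\te\,2^J\le2^{-J}\le1$. Substituting $\bar N(W)\le RW$ in \eqref{eq:master} and summing the geometric series gives
\[
1\le KR^{1/2}(2^{-J}+\te\,2^J)\le2KR^{1/2}2^{-J}.
\]
Hence $R\ge c\,4^J\ge c\,\epsilon^{-2/(\alpha+1)}$.

For (ii) we may assume $W\ge B$, since $\bar N(1)\ge1$. Take the largest $J$ with $B4^J\le W$. Then
\[
4^J>W/(4B),\qquad J+1\le\log W,\qquad\te\le K_0W^{(\alpha-1)/2}\epsilon .
\]
If $W\le c\,\epsilon^{-2/\alpha}$ with $c$ small, then $\te\,2^J\le K_0W^{\alpha/2}\epsilon\le1/(3K_1)$, so \eqref{eq:master} applies. If also $\bar N(1)<cW$ with $c$ small, then $2^{-J}\bar N(1)^{1/2}\le1/(3K_1)$. As $\bar N$ is nondecreasing, \eqref{eq:master} now gives $\te(J+1)\bar N(W)^{1/2}\ge1/(3K_1)$. This implies the second alternative.
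\end{proof}

\subsection*{Theorem \ref{th:upper}}

\begin{proof}
Let $F$ be the distribution function of $\Psi_W$, and let $q(u)=\inf\{z:F(z)\ge u\}$. Put
\[
T=3\int_{1/3}^{2/3}q(u)\,du,\qquad\Delta=q(3/4)-q(1/4),\qquad\Delta'=q(17/20)-q(3/20).
\]
The empirical distribution function $\hat F$ of $k$ blocks satisfies $\pr(\|\hat F-F\|_\infty>t)\le2\exp(-2kt^2)$ for every $t>0$ \citep{Massart}. If $\|\hat F-F\|_\infty\le t$, then
\begin{equation}\label{eq:quant}
q(u-t)\le\hat q(u)\le q(u+t)\qquad(t<u<1-t).
\end{equation}

\emph{Validity.} The procedure stops because $D_k\le2$. Under a point mass at $\eta$ it returns $\Psi(\eta)$. By \eqref{eq:quant} with $t=1/20$, a round of step 2 has $\Delta\le D_k\le\Delta'$ except with probability $2\exp(-k/200)$. Summed over $k=k_0,2k_0,\dots$, these probabilities are at most $4\exp(-k_0/200)$. Outside these exceptional events, the selected $k$ satisfies $\Delta\le\epsilon(k/k_0)^{1/2}$.

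Condition on the selected $k$, and take $t=(k_0/k)^{1/2}/20$ in step 3. Then \eqref{eq:quant} holds except with probability $2\exp(-k_0/200)$. When it holds,
\[
\hat\psi-T\le3\int_{2/3}^{2/3+t}q(u)\,du-3\int_{1/3}^{1/3+t}q(u)\,du\le3t\Delta,
\]
and likewise $T-\hat\psi\le3t\Delta$. Hence $|\hat\psi-T|\le3\epsilon/20$ with probability at least $1-6\exp(-k_0/200)\ge1-\delta/2$.

\emph{Cost.} Once $k\ge k_0(\Delta'/\epsilon)^2$, each round of step 2 is followed by another with conditional probability at most $2\exp(-k_0/200)\le1/4$. The cost of a round only doubles, so
\begin{equation}\label{eq:cost}
E_P(N)\le KW\{1+(\Delta'/\epsilon)^2\}.
\end{equation}
If $V^*(P)\le W$, an interval of length $2\epsilon$ has $F$-probability at least $9/10$. Then $\Delta'\le2\epsilon$, which proves the first bound.

Now let $V=V^*(P)>W$. Chebyshev's inequality gives $(\Delta')^2\le K\var(\Psi_W)$. For $\alpha=1$, the second bound follows from \eqref{eq:worst} and \eqref{eq:cost}.

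For $\alpha=2$, let $\eta=E(X_1)$, $L_v=\nabla\Psi(\eta)^\top(X_v-\eta)$ and $\tau^2=\var(L_v)$. The Lipschitz condition gives $|L_v|\le2$. For every $m\ge1$, Taylor's theorem gives
\[
\Psi_m=\Psi(\eta)+\frac1m\sum_{v=1}^mL_v+\rho_m,\qquad|\rho_m|\le\tfrac12\|\bar\eta_m-\eta\|_d^2 .
\]
By Jensen's inequality, $E(\rho_m^2)\le(4d)^{-1}\sum_iE\{(\bar\eta_{m,i}-\eta_i)^4\}\le K/m^2$. In particular $\var(\Psi_W)\le2\tau^2/W+K/W^2$. We claim that
\begin{equation}\label{eq:tau}
\tau^2\le K(V\epsilon^2+1/V).
\end{equation}
Let $S=\sum_{v=1}^V(L_v-L_v')$ be formed from two independent runs, and let $s^2=E(S^2)=2V\tau^2$. If $s^2<16$, then \eqref{eq:tau} holds. Otherwise $E(S^4)\le3s^4+16s^2\le4s^4$, and the Paley--Zygmund inequality gives
\[
\pr(|S|\ge s/2)\ge9/64>0.14 .
\]
On the other hand, stability of $\Psi_V$ and the bound on $E(\rho_V^2)$ give $\pr(|S|\ge V\epsilon+K)\le\delta+0.04\le0.14$ for large enough $K$. Hence $s/2<V\epsilon+K$, which proves \eqref{eq:tau}.

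Substituting in \eqref{eq:cost} and using $W<V$, we obtain
\[
E_P(N)\le K\Big(W+\frac{\tau^2}{\epsilon^2}+\frac1{W\epsilon^2}\Big)\le K\Big(V+\frac1{W\epsilon^2}\Big).\qedhere
\]
\end{proof}

\subsection*{Proposition \ref{prop:value}}

\begin{proof}
Let $a=\{\epsilon^2\log(1/\epsilon)\}^{1/6}$. For small $\epsilon$ we have $a\le1/4$ and $\epsilon\le a^2$. Put $k=\lceil K_2a^2/\epsilon\rceil$ and $\sigma=a/k$, where $K_2$ is a large constant.

For $\theta\in[a,2a]$, let $Y\in[a,2a]$ have mean $\theta$ and take only the two multiples of $\sigma$ adjacent to $\theta$, with $Y=\theta$ if $\theta$ is itself a multiple. Let $\xi_1,\dots,\xi_{d/2}$ be independent, uniform on $[-1/2,1/2]$, and independent of $Y$. Let $P_\theta$ be the law of the vector whose coordinates $2i-1$ and $2i$ are $Y+\xi_i$ and $-(Y+\xi_i)$. With bars denoting averages over $V$ fits,
\[
\Psi_V=\frac1d\sum_{i=1}^{d/2}|\bar Y+\bar\xi_i| .
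\]

Given $\bar Y$, this has variance at most $1/d$ and mean $g_V(\bar Y)/2$, where $g_V(y)=E|y+\bar\xi_1|$. The density of $\bar\xi_1$ is at most $KV^{1/2}$. This is immediate for $V=1$. For $V\ge2$ it follows from Fourier inversion and $\int|u^{-1}\sin u|^V\,du\le KV^{-1/2}$. Hence, on $[a,2a]$,
\[
0\le g_V'(y)=\pr(|\bar\xi_1|\le y)\le KaV^{1/2}.
\]
As $\var(\bar Y)\le\sigma^2/V$ and $a\sigma\le\epsilon/K_2$, we obtain $\var(\Psi_V)\le1/d+K\epsilon^2/K_2^2$. This is at most $\delta\epsilon^2/2$ when $K_2$ and $d\epsilon^2$ are large enough. So $V^*(P_\theta)=1$ for every $\theta\in[a,2a]$.

For $\theta\in\{a,2a\}$ the variable $Y$ is constant. Let $Q_\theta$ be the point mass obtained by also setting every $\xi_i$ to zero; there $\Psi=\theta/2$. Under any mixture of $Q_\theta$ and $P_\theta$,
\[
\Psi_V-\frac\theta2=\frac1d\sum_i\bar\xi_i+\frac2d\sum_i\max(-\theta-\bar\xi_i,0).
\]
The $\bar\xi_i$ are centred and uncorrelated, and Hoeffding's inequality gives $\pr(\bar\xi_i<-a)\le\exp(-2a^2V)$. Thus
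\[
E|\Psi_V-\theta/2|\le d^{-1/2}+\exp(-2a^2V).
\]
This is at most $\delta\epsilon/4$ when $d\ge K\epsilon^{-2}$ and $V\ge Ka^{-2}\log(1/\epsilon)$. By Markov's inequality, $V^*\le Ka^{-2}\log(1/\epsilon)$ on both of these segments.

Follow the path from $Q_a$ to $P_a$, then through the $P_\theta$ to $P_{2a}$, and then to $Q_{2a}$. Its middle part consists of $k$ segments. Lemma~\ref{lem:path} and $R\ge1$ give
\[
\frac a2\le4\epsilon+K\epsilon R^{1/2}\big[k+a^{-1}\{\log(1/\epsilon)\}^{1/2}\big]\le KR^{1/2}a^2 .
\]
Therefore $R\ge c\,a^{-2}$.
\end{proof}

\subsection*{Proposition \ref{prop:aipw}}

\begin{proof}
Let $C_i$ be the number of the first $V$ bags that exclude observation $i$. Let $t_i$ be the average of the signs $\xi_{iv}$ over these bags, with $t_i=0$ if $C_i=0$. The cross-bagged estimate is $Z_V=n^{-1}\sum_i\varphi_i(t_i)$, where
\[
\varphi_i(t)=\frac t4+a_i\Big(\frac{4y_i}{2+t}-1\Big)-(1-a_i)\frac{4y_i-2}{2-t}.
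\]
On $[-1,1]$ we have $|\varphi_i'|\le5$.

(i) Condition on all seeds and bags except the $v$th, and let $C_i^-$ be the counts without that bag. Then $Z_V$ is a constant plus $n^{-1}\sum_iM_{iv}w_i(\xi_{iv})$, where $|w_i|\le10/(1+C_i^-)$. Given bag $v$, the terms of this sum are independent. Their total conditional mean is a sum over a simple random sample. Each of the two resulting components of variance is at most $100n^{-2}\sum_i(1+C_i^-)^{-2}$.

Since $C_i^-\sim{\rm Binomial}(V-1,1/2)$, we have $E\{(1+C_i^-)^{-2}\}\le8/V^2$. Summing over $v$, the Efron--Stein inequality gives $\var(Z_V)\le K/(nV)$. Stability follows from Chebyshev's inequality.

(ii) We first show that the mean of $Z_V$ drifts with $V$. The $t_i$ have a common law and the trial is balanced, so $E(Z_V)=E\{f(t_1)\}$, where
\[
f(t)=\frac1{2+t}-\frac12+\frac t4 .
\]
Let $u_C$ be the expectation of $f$ at an average of $C$ independent uniform signs, so that $u_0=0$ and $u_1=1/6$. The function $f(t)-t^2/27$ is convex on $[-1,1]$. Jensen's inequality for the reverse martingale of averages then gives $u_C-u_{C+1}\ge1/\{27C(C+1)\}$ for $C\ge1$. With $C\sim{\rm Binomial}(V,1/2)$,
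\begin{equation}\label{eq:drift}
E(Z_V)-E(Z_{V+1})=\tfrac12E(u_C-u_{C+1})\ge\frac{1-2^{-V}}{54V(V+1)}-\frac{2^{-V}}{12}\ge\frac c{V^2}
\end{equation}
for all $V$ larger than an absolute constant.

Next we locate $V^\dagger$. For each fixed $V$, the fraction of observations that lie in all of the first $V$ bags converges in probability to $2^{-V}$. So $V^\dagger\to\infty$ in probability. With $\ell=\lceil2\log_2n\rceil$, a union bound gives $\pr(V^\dagger>\ell)\le nV_0\ell^{V_0}2^{-\ell}\to0$.

The algorithm stops at its first check with probability tending to one. Indeed,
\[
U_v=\frac1n\sum_i\varphi_i'(t_i)M_{iv}(\xi_{iv}-t_i).
\]
The bags determine $V^\dagger$. Given the bags, the summands are independent and bounded by $10$. They are also centred, because $E(\xi_{iv}\mid t_i)=t_i$ when $M_{iv}=1$. Thus $E(\hat\tau^2)\le400/n$. Since $V^\dagger\to\infty$ in probability, the quantity compared with $\epsilon$ is $o_p(n^{-1/2})$.

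By (i) and a union bound, $\max_{V\le\ell}|Z_V-E(Z_V)|\le n^{-1/4}$ with probability tending to one. Combine this with \eqref{eq:drift}. Outside an event of probability $o(1)$, two runs with different values of $V^\dagger$ return estimates that differ by at least $c\,\ell^{-2}-2n^{-1/4}$. For large $n$ this is at least a constant multiple of $(\log n)^{-2}$.

Finally, if $V^\dagger\ge v$, some observation has been out of bag fewer than $V_0$ times in the first $v-1$ bags. For $V^\dagger=v$ to hold, that observation must be excluded from bag $v$, which has conditional probability $1/2$. Hence $\pr(V^\dagger=v)\le1/2$ for every $v$. Two independent runs therefore have different values of $V^\dagger$ with probability at least $1/2$.
\end{proof}

\end{document}
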